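# Admission Policies in Loss Queueing Models with a Waiting Room: One Place Makes the Multiserver Problem NP-Hard

Claude

*Autonomous unpublished manuscript*

Carrizosa, Conde and Muñoz-Márquez showed that a $c\mu$-rule is an optimal static admission policy for a loss system with several classes of Poisson arrivals, and that every local optimum is global. We determine how far this tractability extends when the $c$ servers share $b$ waiting places, served in order of arrival. For fixed $c$ and $b$ and phase-type service times, the problem can be decided in polynomial time if $b=0$ or $c=1$. In every other case it is strongly NP-hard, even when the objective is the throughput, and it can have exponentially many local maxima. The best $c\mu$-rule always earns a fraction $1-B$ of the static optimum, where $B$ is Erlang's loss probability for $c$ servers and load $c$. No larger fraction is valid for all $b$.

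(*Computational Complexity; Multichannel Queues; Finite Waiting Rooms; Admission Control*)

## 1. Introduction

A facility that serves several classes of customers can often do better by refusing some of them in advance. Static policies, which assign one admission probability to each class, are the simplest way of doing so.

For systems with no waiting room these policies are well understood. Carrizosa et al. (1998) proved that the objective is pseudoconcave, that at most one class needs to be randomized, and that classes should be admitted in decreasing order of reward per unit of service time. Levi and Radovanović (2010) and Besbes et al. (2022) bounded the loss of static admission and pricing with respect to dynamic control. Elmachtoub and Shi (2023) sharpened those bounds and showed that optimal static prices can be computed efficiently for several classes with regular valuations and general service times.

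Less is known when customers can wait. Feinberg and Reiman (1994) and Bergquist and Elmachtoub (2023) allow a queue, but with a common exponential service law. Carrizosa et al. close their paper by asking about extensions to the $M/G/1/\infty$ queue.

Here we keep their costs and their policies, and add $b$ waiting places to the $c$ servers. In their emergency-service application, this lets the dispatcher hold a few calls before turning to the back-up system. For fixed $c$ and $b$ and phase-type service times, we obtain the following classification.

| | $b=0$ | $b\ge1$ |
|---|---|---|
| $c=1$ | polynomial | polynomial |
| $c\ge2$ | polynomial | strongly NP-hard |

Thus two servers and one waiting place already rule out a fully polynomial approximation scheme, unless P = NP. This holds even if all rewards are equal and all classes but one have the same arrival rate, mean and variance.

The structural properties are lost as well. For $c\ge2$ and $b\ge1$, an instance with $2m+1$ classes can have $2^m$ local maxima. With class-dependent rewards, every optimal policy may have to randomize all classes but one, and for $c=2$, $b=1$ the loss of the best $c\mu$-rule can approach 16%.

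Earlier hardness results concern the dynamic control of networks (Papadimitriou and Tsitsiklis 1999) or the evaluation of blocking probabilities in networks (Louth et al. 1994). Our system is a single station of fixed size, and any given policy can be evaluated exactly in polynomial time. It is also known that two moments do not determine the performance of a multiserver queue (Gupta et al. 2010). We need a more precise fact, which is the main technical step of the paper: when long services are rare and traffic is light, the throughput contains a positive definite quadratic form in their distribution. To our knowledge, neither this expansion nor the classification has appeared before.

Section 2 states the problem, §3 studies the structure of optimal policies, and §4 proves the classification. Open questions are listed in §5, and the longer proofs are in the appendix.

## 2. The Model

There are $c\ge1$ identical servers and $b\ge0$ waiting places. Service is in order of arrival, and no server idles while a customer waits. The $n$ classes arrive in independent Poisson streams of rates $\lambda_i>0$. Service times are independent, and those of class $i$ have law $G_i$ and mean $s_i\in(0,\infty)$. An atom at zero is allowed. We put $\rho_i=\lambda_is_i$.

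Under the policy $x\in[0,1]^n$, an $i$-customer who finds fewer than $c+b$ customers present is admitted with probability $x_i$. Each admission saves the rejection surcharge $\Delta_i>0$, and waiting is free.

The system is then an $M/G/c/(c+b)$ queue with arrival rate $\Lambda=\lambda\cdot x$ and service law $\sum_i\lambda_ix_iG_i/\Lambda$. Let $P(x)$ be the fraction of time during which it is not full. The problem is

$$\max\ F(x)=P(x)\sum_i\lambda_i\Delta_ix_i,\qquad\text{s.t. }x\in[0,1]^n.\tag{$P_{c,b}$}$$

If all $\Delta_i=1$, then $F$ is the throughput. For $b=0$ we recover the problem of Carrizosa et al., in which $P(x)=\Psi_c(\rho\cdot x)$ with

$$\Psi_c(t)=\frac{\sum_{k<c}t^k/k!}{\sum_{k\le c}t^k/k!}.$$

We call $x$ a *$c\mu$-rule* if $x_i>0$ and $\Delta_j/s_j>\Delta_i/s_i$ imply $x_j=1$.

In statements about complexity, $c$ and $b$ are fixed. The input consists of rational $\lambda_i$, $\Delta_i$ and phase-type laws $G_i$, each given by a rational initial vector and rate matrix. A service time may be drawn from the mixed law when the service starts. Hence the queue length and the phases in progress form a Markov chain with polynomially many states. It follows that $F$ is continuous, and that it can be evaluated at rational points in polynomial time.

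## 3. The Structure of Optimal Policies

We first measure the loss of $c\mu$-rules. Let $V_{c,b}$ be the infimum, over all instances, of the value of the best $c\mu$-rule divided by the optimal value of $(P_{c,b})$.

**THEOREM 3.1.** *Let $B=1-\Psi_c(c)$. For all $c\ge1$ and $b\ge0$,*

$$1-B\le V_{c,b}\le1-\frac{bB^2}{1+(b-1)B}.$$

*In particular, $V_{c,b}<1$ whenever $b\ge1$, and $\inf_bV_{c,b}=1-B$.*

For example, $V_{1,1}\le3/4$ and $V_{2,1}\le21/25$. The lower bound combines arguments of Levi and Radovanović (2010) and Sonderman (1979); the new part is the upper bound.

**THEOREM 3.2.** *Let $c\ge2$, $b\ge1$ and $n\ge2$. There is an instance with $n$ classes and class-dependent surcharges in which every optimal policy has at least $n-1$ fractional components.*

Both theorems are proved in the appendix.

For the rest of this section, $c\ge2$, $b\ge1$ and $d=c+b$. We study a queue in which most services are exponential and a few are very long. While $k$ long services are in progress, the other customers see $c-k$ servers.

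Accordingly, for $k=0,1,2$, let *chain $k$* be the $M/M/(c-k)/(d-k)$ queue $X_k(t)$ with arrival rate $\Lambda$ and service rate 1. If $c=k=2$, it has no servers and is absorbed at $b$. Let $\pi^k$ be its stationary law, and put

$$B_k=\pi^k(d-k),\qquad T_k=\Lambda(1-B_k).$$

Let $M_k(j,t)$ be the expected number of service starts in $(0,t]$ from state $j$. The chains are finite, and the full state can be reached from every state. So for each compact interval $I\subset(0,\infty)$ there is $\gamma>0$ such that, uniformly for $\Lambda\in I$,

$$\Pr\nolimits_j\{X_k(t)=i\}=\pi^k(i)+O(e^{-\gamma t}),\qquad M_k(j,t)=T_kt+u_k(j)+O(e^{-\gamma t}).\tag{3.1}$$

Here $u_k$ solves the Poisson equation of the chain. Call a function of $\Lambda$ *regular* if it is rational, has rational coefficients, and has no pole in $(0,\infty)$. By Cramer's rule, $\pi^k(j)$, $T_k$ and $u_k(j)$ are regular.

Let $\nu(j)$ be the long-run fraction of starts in chain 0 at which $j$ customers other than the starting one are present. A start is caused by an arrival or by a departure, so detailed balance gives

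$$T_0\nu(j)=\Lambda\pi^0(j)\mathbf 1\{j\le c-1\}+\Lambda\pi^0(j+1)\mathbf 1\{c-1\le j\le d-2\}.\tag{3.2}$$

Define the regular functions

$$\tau=T_1-T_0,\qquad\delta=T_2-2T_1+T_0,\qquad U=\sum_j\nu(j)u_1(j),$$

$$\alpha=T_0(\tau^2+\delta T_1/2),\qquad\kappa=T_0\,\delta\,U.$$

From now on, a *phase* is an exponential time of mean 1, and different phases are independent.

**LEMMA 3.1.** *Let the arrival rate be $\Lambda\in I$. Suppose that each service is short with probability $1-p$ and long with probability $p$. A short service has one phase, and a long one has a random number of phases between $L\ge1$ and $D$. Let $S,S'$ be independent long service times, with mean $\bar s$. Then the throughput is*

$$T_0+p(T_0\tau\bar s+a)+p^2\big(\alpha\bar s^2+\beta\bar s+\kappa\,E\min(S,S')\big)+O\big(p^2+p^3D^3+D(1+\gamma)^{-L}\big).$$

*Here $a$ and $\beta$ are regular functions determined by $c$ and $b$, and the implied constant depends only on $c$, $b$ and $I$.*

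**LEMMA 3.2.** *As $\Lambda\to0$, we have $T_0=\Lambda+O(\Lambda^{d+1})$, $-\tau$ is positive and of exact order $\Lambda^d$, and $-\delta$ is at least a positive multiple of $\Lambda^{d-1}$. Moreover,*

$$U=-\frac{\Lambda^c}{(c-1)\,(c-1)!}+O(\Lambda^{c+1}).$$

*Hence $\kappa>0$ for all small $\Lambda>0$.*

The proofs are given in the appendix.

**EXAMPLE 3.1.** Take $c=2$, $b=1$ and $\Lambda=1$. Then $(T_0,T_1,T_2)=(10/11,2/3,0)$, $\nu=(2/5,3/5)$, $u_1(0)=1/9$ and $u_1(1)=-2/9$. Thus $\delta=-14/33$, $U=-4/45$ and $\kappa=112/3267$. □

**REMARK 3.1.** The inequality $U<0$ says that the start of a long service is followed by a deficit of further starts. The inequality $\delta<0$ says that two long services do more harm when they overlap. Their product multiplies

$$E\min(S,S')=\int_0^\infty\Pr\{S>t\}^2\,dt,$$

which is a positive definite quadratic form in the law of $S$. Without a waiting room, (3.2) gives $\nu=\pi^1$. Then $U=0$ and the form disappears.

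The next theorem uses this form to embed a convex quadratic in the throughput.

**THEOREM 3.3.** *Fix $c\ge2$ and $b\ge1$. Let $A$ be a matrix with $m$ columns and entries in $\{0,\pm1\}$. One can construct in polynomial time an instance with classes $0,1^\pm,\dots,m^\pm$, and positive rationals $F_0,\eta,\sigma$, with the following properties.*

*(i) Put $y=\sum_v(x_{v^+}+x_{v^-})$, $z_v=x_{v^+}-x_{v^-}$ and*

$$H(x)=F_0-\eta(y-m)^2+\sigma\|Az\|^2.$$

*Then $F(x)\le H(x)+\sigma/8$ for every policy, and $F(x)\ge H(x)-\sigma/8$ if $x_0=1$.*

*(ii) All surcharges equal 1, the total arrival rate is at most 1, and every service consists of a random number of phases. The classes other than 0 have the same arrival rate, mean and variance.*

*(iii) The numbers of phases, and the numerators and denominators of the data and of $F_0,\eta,\sigma$, are bounded by a polynomial in the dimensions of $A$.*

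**PROOF.** Add zero rows to $A$ until $N=3\cdot(\text{number of rows})+1$ exceeds both $m$ and a sufficiently large constant depending on $c$ and $b$. Asymptotic notation refers to $N\to\infty$ and is uniform in $A$ and $x$. Set

$$L=N^{10},\qquad D=NL,\qquad\bar s=L(N+1)/2,\qquad\omega=N^{-18}.$$

*The classes.* For each column $v$, define $f_v$ on $\{0,\dots,N\}$ by $f_v(0)=f_v(N)=0$ and, for each row $e$,

$$\big(f_v(3e-2),\,f_v(3e-1),\,f_v(3e)\big)=A_{ev}\,(1,-2,1).$$

Since $|f_v(l)-f_v(l-1)|\le3$, there are random variables $J_v^\pm$ on $\{1,\dots,N\}$ with

$$\Pr\{J_v^\pm>l\}=1-\frac lN\pm\frac{f_v(l)}{4N}.$$

We have $\sum_lf_v(l)=\sum_llf_v(l)=0$. Hence all these variables have mean $(N+1)/2$ and the same second moment.

Class 0 has rate $\theta$ and one-phase services. Class $v^\pm$ has rate $g\omega$. Its service is long, with $LJ_v^\pm$ phases, with probability $1/(g\bar s)$, and short otherwise. We choose $\theta$ and $g$ below so that $\theta$ is a constant and $g$ tends to a positive constant. In particular, $g\bar s\ge1$ for large $N$.

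*The objective.* Under the policy $x$,

$$\Lambda=\theta x_0+g\omega y,\qquad p=\frac{\omega y}{\bar s\Lambda}.$$

If $y>0$, a long service has $LJ$ phases, where

$$y\Pr\{J>l\}=y\Big(1-\frac lN\Big)+\frac1{4N}\sum_vz_vf_v(l).$$

Square this and sum over $l$. The cross terms vanish, so for an independent copy $J'$ of $J$,

$$y^2E\min(J,J')=y^2m_*+\frac{3\|Az\|^2}{8N^2},\qquad m_*=\frac{(N+1)(2N+1)}{6N}.$$

Also $E|S-LJ|\le\sqrt D$, so $E\min(S,S')=L\,E\min(J,J')+O(\sqrt D)$.

Take $I=[\theta/2,2\theta]$. For $\Lambda\in I$ we have $p=O(N^{-28})$. Therefore $p^2\sqrt D=O(N^{-50.5})$ and $p^3D^3=O(N^{-51})$. Lemma 3.1 gives

$$F(x)=T_0(\Lambda)+C_1(\Lambda)\,\omega y+C_2(\Lambda)\,\omega^2y^2+C_3(\Lambda)\|Az\|^2+o(N^{-50}),\tag{3.3}$$

where

$$C_1=\frac{T_0\tau+a/\bar s}{\Lambda},\qquad C_2=\frac{\alpha+\beta/\bar s+\kappa Lm_*/\bar s^2}{\Lambda^2},\qquad C_3=\frac{3\kappa L\omega^2}{8N^2\bar s^2\Lambda^2}.$$

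Formula (3.3) also holds when $y=0$, since then $F=T_0(\Lambda)$.

*The parameters.* With all functions evaluated at $\theta$, put

$$g_0=-\frac{C_1}{T_0'},\qquad\Gamma=-\Big(\tfrac12T_0''g_0^2+C_1'g_0+C_2\Big),\qquad g=g_0+\frac{2m\Gamma\omega}{T_0'}.$$

As $N\to\infty$, $C_1$ and $C_2$ converge with their derivatives to $T_0\tau/\Lambda$ and $\alpha/\Lambda^2$. Thus $g_0$ and $\Gamma$ have limits $g_\infty(\theta)$ and $\Gamma_\infty(\theta)$.

The order estimates for $T_0$ and $\tau$ in Lemma 3.2 may be differentiated, because these functions are rational. Hence, as $\theta\to0$, $g_\infty$ is positive and of order $\theta^d$, and

$$\Gamma_\infty=-\big(\tfrac12+o(1)\big)\delta+O(\theta^{2d-1})>0.$$

Fix a rational $\theta\le1/2$ so small that $g_\infty$, $\Gamma_\infty$ and $\kappa(\theta)$ are positive, $T_0'>0$ on $I$, and $T_0(\theta)>\theta/2$. This choice depends only on $c$ and $b$. Finally, set

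$$\eta=\Gamma\omega^2,\qquad F_0=T_0(\theta)+\eta m^2,\qquad\sigma=C_3(\theta).$$

Then $\sigma$ is positive and of exact order $N^{-50}$.

*Verification.* Suppose that $x_0=1$, so that $\Lambda-\theta=g\omega y=O(N^{-17})$. By Taylor's formula, the first three terms of (3.3) add up to

$$T_0(\theta)+2m\eta y-\eta y^2+O(N^{-51}).$$

Since $\|Az\|^2\le N^3$, the fourth term is $\sigma\|Az\|^2+o(\sigma)$. Hence $F(x)=H(x)+o(\sigma)$.

Now suppose that $x_0<1$. If $\Lambda<\theta/2$, then $F(x)<\theta/2<T_0(\theta)\le H(x)$, because $|y-m|\le m$. Otherwise $\Lambda\in I$. For fixed $y$ and $z$, the explicit part of (3.3) has derivative $T_0'(\Lambda)+o(1)>0$ in $\Lambda$. It is therefore at most its value at $x_0=1$, and $F(x)\le H(x)+o(\sigma)$. This proves (i).

Part (ii) holds by construction. Every number used is one of finitely many fixed rational functions of $N$ and $m$, which gives (iii). □

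**COROLLARY 3.1.** *Let $c\ge2$ and $b\ge1$. For every $m\ge1$ there is an instance with $2m+1$ classes and unit surcharges in which $F$ has $2^m$ local maxima, lying in different connected components of one upper level set.*

**PROOF.** Take $A$ to be the identity. For $\xi\in\{\pm1\}^m$, maximize $F$ over the compact set of policies with $\xi_vz_v\ge0$ for all $v$.

The policy with $x_0=1$ and $z=\xi$ has $y=m$, so this maximum is at least $F_0+\sigma(m-1/8)$. If some $z_v=0$, then $F\le F_0+\sigma(m-7/8)$. Thus a maximizer has $\xi_vz_v>0$ for all $v$, and is a local maximum on the cube. The hyperplanes $z_v=0$ separate these maximizers and miss the set $\{F\ge F_0+\sigma(m-1/2)\}$. □

## 4. Finding an Optimal Admission Policy

The *decision version* of $(P_{c,b})$ asks whether $\max F$ is at least a given rational number.

**THEOREM 4.1.** *For every fixed $c\ge2$ and $b\ge1$, the decision version of $(P_{c,b})$ with phase-type service times is strongly NP-hard. Unless P = NP, the problem has no fully polynomial-time approximation scheme. Both statements hold for the instances of Theorem 3.3(ii), and also when policies are restricted to $\{0,1\}^n$.*

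**PROOF.** Deciding whether an unweighted graph has a cut with at least $k$ edges is NP-complete (Garey et al. 1976). Given a graph with $m$ vertices and maximum cut size $k^*$, apply Theorem 3.3 to its signed edge–vertex incidence matrix. Then

$$\|Az\|^2=\sum_{\text{edges }uv}(z_u-z_v)^2.$$

This function is convex, so its maximum on $[-1,1]^m$ is attained at a sign vector and equals $4k^*$. Each sign vector comes from a nonrandomized policy with $x_0=1$ and $y=m$. Therefore, over either set of policies,

$$|\max F-F_0-4\sigma k^*|\le\sigma/8.$$

Hence $k^*\ge k$ if and only if $\max F\ge F_0+\sigma(4k-2)$. By Theorem 3.3(iii), this proves strong NP-hardness.

Since $F\le1$, a policy with relative error at most $\sigma$ has value within $\sigma$ of the optimum. That value can be computed exactly and determines $k^*$. As $1/\sigma$ is polynomially bounded, a fully polynomial scheme would find $k^*$ in polynomial time. □

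We turn to the remaining cases. For $c=1$ and $b\ge1$ the $c\mu$-rule fails, by Theorem 3.1. However, once $\Lambda$ is fixed, the objective depends on a bounded number of linear forms in $x$. This permits the use of zonotopes, as in fixed-rank quadratic optimization (Allemand et al. 2001).

We need two facts about polynomials with rational coefficients in a fixed number of real variables (Basu et al. 1996). The sign patterns realized by a finite family can be listed, and first-order sentences can be decided. Both tasks take time polynomial in the length of the input and in the degrees.

**THEOREM 4.2.** *Fix $c$ and $b$ with $c=1$ or $b=0$. The decision version of $(P_{c,b})$ with phase-type service times can be solved in polynomial time. A point within $\epsilon$ of an optimal policy can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

The case $b=0$ is essentially due to Carrizosa et al., and is included for completeness.

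**PROOF.** Let $c=1$, and put

$$a_{ik}(\Lambda)=\int e^{-\Lambda t}\frac{(\Lambda t)^k}{k!}\,dG_i(t),\qquad0\le k<b.$$

For phase-type $G_i$ these are rational functions that can be computed in polynomial time. Their denominators are positive for $\Lambda>0$.

The probability of $k$ offered arrivals during a service is $a_k=\sum_i\lambda_ix_ia_{ik}(\Lambda)/\Lambda$. The numbers of customers left behind by departures form a Markov chain on $\{0,\dots,b\}$, whose transition probabilities are affine in $a_0,\dots,a_{b-1}$. Since $a_0>0$, its stationary probability $q_0$ of state 0 is a fixed rational function of these numbers.

By level crossing and Poisson arrivals, the server is idle a fraction $P(x)q_0$ of the time. It is busy a fraction $P(x)\,\rho\cdot x$ of the time. Hence $P(x)=1/(q_0+\rho\cdot x)$. Consequently, for $x\ne0$, we have $F(x)=R(Y)$ for a fixed rational function $R$, where

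$$Y=\sum_ix_i\xi_i(\Lambda),\qquad\xi_i(\Lambda)=\lambda_i\big(1,\Delta_i,s_i,a_{i0}(\Lambda),\dots,a_{i,b-1}(\Lambda)\big),\qquad Y_1=\Lambda.$$

For $b=0$ and any $c$, the same holds with $R(Y)=Y_2\Psi_c(Y_3)$.

List the family $\mathcal J$ of all sets $\{i:w\cdot\xi_i(\Lambda)>0\}$ with $w\in\mathbb R^{b+3}$ and $\Lambda>0$. This takes polynomial time. By the separation theorem, $Y$ equals $\sum_ix_i\xi_i(\Lambda)$ for some $x\in[0,1]^n$ if and only if

$$\forall w\quad\bigvee_{J\in\mathcal J}\Big[\,w\cdot Y\le\sum_{i\in J}w\cdot\xi_i(\Lambda)\Big].\tag{4.1}$$

Thus $\max F\ge f$ if and only if some $\Lambda>0$ and $Y$ satisfy $Y_1=\Lambda$, (4.1) and $R(Y)\ge f$. After clearing denominators, this is a sentence of polynomial size and degree in a fixed number of variables.

The same description applies to any rational sub-box of the cube, after translating $Y$ and rescaling the $\xi_i$. So the statement that a sub-box contains an optimal policy is also such a sentence. Bisecting each coordinate $O(\log(n/\epsilon))$ times completes the proof. □

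**REMARK 4.1.** The argument also covers the first-come, first-served $M/G/1/\infty$ queue with linear waiting costs $h_i$ and finite rational second moments $s_i^{(2)}$. By the Pollaczek–Khinchine formula, the objective on $\{\rho\cdot x<1\}$ is

$$\sum_i\lambda_i\Delta_ix_i-\frac{\big(\sum_i\lambda_ih_ix_i\big)\big(\sum_i\lambda_is_i^{(2)}x_i\big)}{2(1-\rho\cdot x)}.$$

This is a fixed rational function of four linear forms, so its decision version is polynomial too.

## 5. Conclusions

Among stations with a fixed number of servers and waiting places and phase-type service times, static admission can be decided in polynomial time exactly when there is one server or no waiting room, unless P = NP. The optimality of the $c\mu$-rule is lost as soon as one customer can wait. What remains of it for all sizes of the waiting room is the guarantee $\Psi_c(c)$, which is best possible.

The gap in our reduction is only inverse polynomial, so a polynomial-time algorithm for each fixed accuracy is not excluded. The reduction also uses mixtures of Erlang laws, and we do not know the complexity when every class is exponential. The exact value of $V_{c,b}$ for a given $b\ge1$ is open as well.

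## Appendix

**PROOF OF THEOREM 3.1.** *Lower bound.* We first show that $P(x)\ge\Psi_c(\rho\cdot x)$, using the coupling of Sonderman (1979). Start the systems with $b$ places and with none empty, and give them the same offered arrivals. Give the $k$th admitted customer the same service time in both.

Suppose that the first $k-1$ services start no later in the system with places. When the loss system admits its $k$th customer, at most $c-1$ of those services are unfinished in either system. Hence the system with places has also admitted and started its $k$th customer by that time. By induction its throughput is at least as large, which proves the claim.

For any policy $x$, the vector $P(x)x$ is feasible for the linear program

$$\max\Big\{\sum_i\lambda_i\Delta_iy_i:\ \rho\cdot y\le c,\ y\in[0,1]^n\Big\}.$$

So the value $Z$ of this program is at least $\max F$. Its greedy solution $y^*$ is a $c\mu$-rule, and $F(y^*)\ge Z\Psi_c(\rho\cdot y^*)\ge Z\Psi_c(c)$.

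*Upper bound.* The function $\varphi=1/\Psi_c$ is convex on $[0,\infty)$ (Carrizosa et al. 1998, Lemma 7.1), and $\varphi'(c)>0$. The carried load $t/\varphi(t)$ has a positive derivative, so $v=\varphi(c)/\varphi'(c)-c$ is positive. The tangent inequality $\varphi(t)\ge\varphi'(c)(v+t)$ gives

$$(v+t)\Psi_c(t)\le(v+c)(1-B),\qquad t\ge0.\tag{A.1}$$

For large $k$, consider the following classes, listed in decreasing order of $\Delta_i/s_i$. The law of class 2 is the degenerate hyperexponential used, for example, by Whitt (2005).

| Class | Rate | Service time | Surcharge |
|---|---|---|---|
| 1 | $1/k$ | one phase | $vk$ |
| 2 | $k^2$ | one phase with probability $1/k$, otherwise 0 | $(1+1/k)/k$ |
| 3 | $c$ | one phase | $1$ |

The policy $(1,0,1)$ gives an $M/M/c/(c+b)$ queue with load $c+1/k$. Therefore

$$F(1,0,1)\longrightarrow(v+c)\Big(1-\frac B{1+bB}\Big).\tag{A.2}$$

Now let $x\ne0$ be a $c\mu$-rule, and put $t=\rho\cdot x$. Let $\pi_j$ be the probability that $j$ servers are busy. Let $e$ be the probability that all are busy and a waiting place is free.

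Level crossing gives $j\pi_j=t\pi_{j-1}$ for $1\le j<c$, and $c\pi_c\ge t\pi_{c-1}$. Hence $1-\pi_c\le\Psi_c(t)$. Customers join the queue at rate $\Lambda e$. They leave it only when a positive service ends, and at most $b$ leave at a time. Thus $e\le bc/\Lambda$, and

$$F(x)\le(1+1/k)(v+t)\min\{1,\ \Psi_c(t)+bc/\Lambda\}.$$

Put $u=kx_2$. If $u\le k^{-1/2}$, then $x_3=0$ and $F(x)\le v+o(1)$. Otherwise $\Lambda\ge ku$, and $t\le2u$ for large $k$, because $x_3>0$ forces $u=k$. In that case $(v+t)/\Lambda\le vk^{-1/2}+2/k$.

In both cases (A.1) gives $F(x)\le(v+c)(1-B)+o(1)$, uniformly in $x$. Dividing by (A.2) gives the stated bound. □

**PROOF OF THEOREM 3.2.** We use a light-traffic calculation in the spirit of Burman and Smith (1983).

Class 0 has rate 1 and surcharge 1. Its service is one phase with probability $\epsilon$, and zero otherwise. For $1\le i<n$, class $i$ has rate $\epsilon$, exponential service of mean $1/i$, and surcharge $\epsilon^{c-1}v_i$. Write $x=(x_0,x')$. For small $\epsilon$, no policy with $x_0<1/2$ will be optimal, so we take $x_0\ge1/2$. Define

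$$K_x(t)=x_0e^{-t}+\sum_{i\ge1}\frac{x_ie^{-it}}i,\qquad W(x)=\frac1{c!}\int_0^\infty K_x(t)^c\,\frac{x_0^bt^{b-1}e^{-x_0t}}{(b-1)!}\,dt.$$

Call an offered customer *real* if its service time is positive. By adding arrivals and lengthening services, dominate the real customers by an $M/M/1$ queue with rates $n\epsilon$ and 1. Our system is empty whenever that queue is.

A busy period of that queue has $k$ customers with probability at most $(4n\epsilon)^{k-1}$, and then has mean length at most $2k$. Busy periods begin at rate at most $n\epsilon$. Hence those with more than $c$ customers occupy a fraction $O(\epsilon^{c+1})$ of the time.

Outside these periods no real customer waits or is lost. Let $t$ be the time since the $b$th most recent offered arrival with zero service time. The system is then full exactly when $c$ real customers have age greater than $t$ and service time greater than their age. Given $t$, the number of such customers is Poisson with mean $\epsilon K_x(t)$. The variable $t$ is Erlang of order $b$ and rate $(1-\epsilon)x_0$. Thus $1-P(x)=\epsilon^cW(x)+O(\epsilon^{c+1})$, and uniformly in $x$,

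$$F(x)=x_0+\epsilon^c\big(v\cdot x'-x_0W(x)\big)+O(\epsilon^{c+1}).$$

It follows that every limit point of optimal policies, as $\epsilon\to0$, has $x_0=1$ and maximizes $v\cdot x'-W(1,x')$.

The function $W(1,\cdot)$ has positive partial derivatives. It is strictly convex, since $c\ge2$ and the functions $e^{-it}$ are linearly independent. Take $v$ to be its gradient at $(1/2,\dots,1/2)$. That point is then the only maximizer. For small $\epsilon$, every optimal policy therefore has $0<x_i<1$ for all $i\ge1$. □

**PROOF OF LEMMA 3.1.** *Step 1: expansion in $p$.* Decide whether a service is long at the moment it starts. A state records the number $j$ of customers who are waiting or in short service, and the remaining phase counts of the long services. This is a finite Markov chain with one recurrent class. Write $Q_p$ for its generator, on the same state space for all $p$.

The *context* of a start is the state just after it, with the starting customer omitted. Let $f$ be a function on contexts, and let each start with context $\zeta$ earn $f(\zeta)$. The resulting reward rate $r_f$, as a function of the state, does not depend on $p$. Let $R_p(f)$ be its stationary mean. The throughput is $R_p(1)$.

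For $p=0$, let $h_f$ be the limit, as $t\to\infty$, of the expected reward in $(0,t]$ minus $R_0(f)t$. This function of the initial state satisfies $r_f+Q_0h_f=R_0(f)$. Define the linear operator

$$\mathcal Kf(\zeta)=E\,h_f(\zeta+\text{a long service})-h_f(\zeta+\text{a short service}).$$

Then $(Q_p-Q_0)h_f=p\,r_{\mathcal Kf}$. Averaging under the stationary law of $Q_p$ gives

$$R_p(f)=R_0(f)+pR_p(\mathcal Kf).\tag{A.3}$$

This is a form of the perturbation identity of Schweitzer (1968).

For $p=0$, the long services initially present have all ended after a time of mean at most $cD$. The expected number of starts by then is at most $b+\Lambda cD$, and afterwards the system follows chain 0. Hence $\|\mathcal Kf\|_\infty=O(D\|f\|_\infty)$. Also $|R_p(f)|\le\Lambda\|f\|_\infty$. Three applications of (A.3) give

$$R_p(1)=T_0+pR_0(\mathcal K1)+p^2R_0(\mathcal K^21)+O(p^3D^3).\tag{A.4}$$

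*Step 2: the function $\mathcal K1$.* Take $p=0$ and $f=1$, and condition on the remaining durations of the long services. Write $h(j)$, $h(j;r)$ and $h(j;r,s)$ for the resulting limits with zero, one and two long services. The function $h_1$ is obtained by averaging over these durations. Clearly $h(j)=u_0(j)$.

With one long service, the other customers follow chain 1 until time $r$. At that time a waiting customer, if there is one, starts. By (3.1),

$$\begin{aligned}h(j;r)&=M_1(j,r)-T_0r+E_j\big[\mathbf 1\{X_1(r)>c-1\}+u_0(X_1(r))\big]\\&=\tau r+u_1(j)+e_1+O(e^{-\gamma r}),\end{aligned}$$

where $e_1$ is regular. In the same way, for $r\le s$,

$$\begin{aligned}h(j;r,s)&=M_2(j,r)-T_0r+E_j\big[\mathbf 1\{X_2(r)>c-2\}+h(X_2(r);s-r)\big]\\&=\tau(r+s)+\delta\min(r,s)+u_2(j)+e_2+O\big(e^{-\gamma\min(r,s)}+e^{-\gamma|s-r|}\big),\end{aligned}$$

where $e_2$ is regular. By symmetry, the last expression also holds for $r>s$, with the same $e_2$.

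Put $\varepsilon=(1+\gamma)^{-L}$, so that $Ee^{-\gamma S}\le\varepsilon$. Subtracting the preceding formulas shows that, on contexts with at most one long service,

$$\mathcal K1=\tau\bar s+\delta w+v+O(\varepsilon+\tilde w).\tag{A.5}$$

The functions $w$, $\tilde w$ and $v$ are defined as follows. On a context with no long service,

$$w=\tilde w=0,\qquad v=u_1(j)+e_1-u_0(j+1).$$

On a context with one long service, let $R$ be its remaining duration, which is Erlang given the context. Let $S'$ be independent of $R$. Then

$$w=E\min(R,S'),\qquad\tilde w=E\big[e^{-\gamma R}+e^{-\gamma|R-S'|}\big],\qquad v=u_2(j)+e_2-u_1(j+1)-e_1.$$

The values of $v$ are regular. They depend neither on the phase count nor on the law of $S$.

Averaging (A.5) over the starts of chain 0 gives

$$R_0(\mathcal K1)=T_0\tau\bar s+a+O(\varepsilon),\qquad a=T_0\sum_j\nu(j)v(j).\tag{A.6}$$

*Step 3: the second-order term.* For any $f$,

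$$R_0(\mathcal Kf)=T_0\sum_j\nu(j)\big[E\,h_f(j+\text{a long service})-h_f(j+1)\big].$$

This involves $f$ only on contexts with at most one long service. We may therefore substitute (A.5) for $f$ and treat its four terms separately.

The constant $\tau\bar s$ contributes $T_0\tau^2\bar s^2+\tau a\bar s+O(D\varepsilon)$, by (A.6).

Up to $O(1)$ in total, the reward $v$ accrues at its stationary rate in chain 1 during the long service, and at its stationary rate in chain 0 afterwards. Hence $R_0(\mathcal Kv)=\beta_1\bar s+O(1)$, where $\beta_1$ is regular.

The reward $w$ is earned only during the long service. Meanwhile the other customers follow chain 1, independently of the phases of that service. Their expected number of starts in $(0,t]$ is

$$M(t)=\sum_j\nu(j)M_1(j,t)=T_1t+U+O(e^{-\gamma t}).$$

At time $t<S$, the value of $w$ is the conditional expectation of $\min(S-t,S')$ given the current phase count. By Fubini's theorem,

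$$\begin{aligned}\frac{R_0(\mathcal Kw)}{T_0}&=E\int_0^S\min(S-t,S')\,dM(t)=E\int_{(S-S')^+}^SM(t)\,dt\\&=\frac{T_1}2E\big[S^2-((S-S')^+)^2\big]+U\,E\min(S,S')+O(1).\end{aligned}$$

By symmetry, $E((S-S')^+)^2=\operatorname{Var}S$. So the first term equals $T_1\bar s^2/2$.

Finally, split the error in (A.5) into a part that is $O(\varepsilon)$ and a part that is $O(\tilde w)$. The first contributes $O(D\varepsilon)$, by Step 1. The second is earned only during the long service. Since $M'(t)\le\Lambda+c$, its contribution is at most a constant times

$$E\int_0^S\big(e^{-\gamma(S-t)}+e^{-\gamma|S-t-S'|}\big)\,dt\le3/\gamma.$$

With $\beta=\tau a+\beta_1$, the four contributions add up to

$$R_0(\mathcal K^21)=\alpha\bar s^2+\beta\bar s+\kappa\,E\min(S,S')+O(1+D\varepsilon).$$

Substituting this and (A.6) in (A.4) proves the lemma. □

**PROOF OF LEMMA 3.2.** If $c-k\ge1$, then $\pi^k(j)$ has exact order $\Lambda^j$, and so $B_k$ has exact order $\Lambda^{d-k}$. If $c=2$, then $B_2=1$. The claims on $T_0$, $\tau$ and $\delta$ follow from

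$$T_0=\Lambda(1-B_0),\qquad\tau=-\Lambda(B_1-B_0),\qquad\delta=-\Lambda(B_2-2B_1+B_0).$$

Let $q(j)=(j-c+1)^+$ be the queue length in chain 1. The number of starts equals the number of admissions, plus the initial queue, minus the final queue. Hence

$$U=\nu\cdot q-\pi^1\cdot q-\Lambda\,\nu\cdot\chi,\qquad\chi(j)=\int_0^\infty\big(\Pr\nolimits_j\{X_1(t)=d-1\}-B_1\big)\,dt.$$

By (3.2), $\nu\cdot q=O(\Lambda^{c+1})$. Since $b\ge1$,

$$\pi^1\cdot q=\frac{\Lambda^c}{(c-1)\,(c-1)!}+O(\Lambda^{c+1}).$$

Multiply the Poisson equation for $\chi$ by $\pi^1(i)$ and sum over $i\le j$. For $j\le d-2$ this gives

$$\Lambda\pi^1(j)\big(\chi(j+1)-\chi(j)\big)=B_1\sum_{i\le j}\pi^1(i).$$

Thus $\chi(j)-\chi(0)=O(\Lambda^{d-1-j})$. Both $\nu(j)$ and $\pi^1(j)$ are $O(\Lambda^j)$, and $\pi^1\cdot\chi=0$. Therefore

$$\Lambda\,\nu\cdot\chi=\Lambda\sum_j\big(\nu(j)-\pi^1(j)\big)\big(\chi(j)-\chi(0)\big)=O(\Lambda^d).$$

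As $d\ge c+1$, the formula for $U$ follows. □
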